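# A Short Proof of Tight Integrality Gaps for Lovász–Schrijver LP Relaxations of Vertex Cover and Max Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the linear programs obtained by applying the Lovász–Schrijver operator repeatedly to the standard relaxations of Vertex Cover and Max Cut.

Schoenebeck, Trevisan and Tulsiani proved that, on $n$-vertex graphs, $\Omega_\varepsilon(n)$ rounds leave an integrality gap of at least $2-\varepsilon$ for Vertex Cover and at most $1/2+\varepsilon$ for Max Cut.

We give a short, self-contained proof of both theorems. It uses a single induction over fractional independent sets that take only three values. The inductive step needs only that the rows of the protection matrix are feasible and change the current solution locally.

## 1 Introduction

The lift-and-project operator of Lovász and Schrijver [LS91], called LS, strengthens a linear relaxation of a 0/1 program. For the relaxations considered here, the result of $k$ applications, or *rounds*, can be solved in time $n^{O(k)}$. An integrality gap that persists for $\Omega(n)$ rounds therefore rules out a natural family of subexponential algorithms.

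For Vertex Cover, Arora, Bollobás, Lovász and Tourlakis [ABLT06] obtained a gap of $2-\varepsilon$ for $\Omega_\varepsilon(\log n)$ rounds, and Tourlakis [Tou06] obtained $1.5-\varepsilon$ for $\Omega_\varepsilon(\log^2 n)$ rounds. For Max Cut, Fernandez de la Vega and Kenyon-Mathieu [FK07] obtained $1/2+\varepsilon$ for any constant number of rounds. Schoenebeck, Trevisan and Tulsiani [STT07] then reached $\Omega_\varepsilon(n)$ rounds, with the tight gap, for both problems.

Their argument is the only earlier proof of these linear-round bounds that we know. It maintains a set of vertices fixed to 0 or 1, each surrounded by a "splash" of conditional probabilities from a process on trees. To restore this structure after a round, it shows that splashes conditioned on a second vertex retain a definite slack, or "saturation", on the edges that are not fixed. Max Cut takes a second induction and a further saturation estimate.

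### Our Result

We reprove both theorems of [STT07] at full strength. Three changes shorten the argument.

1. **Fixed vertices are deleted.** We work with independent sets and put the value 0 on a set $S$. Every other vertex gets one of two values, according to whether it is near $S$. Other assignments to $S$ are recovered by a linear substitution, so the induction contains no splashes.
2. **Feasibility replaces saturation.** The inductive step handles any feasible change to a bounded number of coordinates outside $S$. We therefore only check that the rows of the protection matrix satisfy the basic LP.
3. **One induction serves both problems.** We protect the edge constraints along with the variables. Both theorems then follow by a linear change of variables.

Much of the framework is inherited. From [STT07] we take the induction over a growing vertex set, the absorption of short paths paid for by surplus edges, the use of truncated tree correlations in the protection matrix, and the map from covers to cuts. The instances come from [ABLT06], as does the use of long paths of degree-two vertices to round on small subgraphs. Breaking a tree at random and coloring its pieces independently is a standard device; see [FK07, CMM09]. Cutting at a truncated geometric radius is familiar from graph decomposition [LiS93]. We prove everything we use, apart from textbook probability inequalities.

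### Lovász–Schrijver versus Other Relaxations

Charikar, Makarychev and Makarychev [CMM09] proved the same gaps for the stronger Sherali–Adams hierarchy, but for $n^{\delta(\varepsilon)}$ rounds. For Max Cut this cannot be made linear: Hopkins, Schramm and Trevisan [HST20] showed that $n^\alpha$ rounds of Sherali–Adams beat the factor $1/2$, for every $\alpha>0$. Pelleriti and Pokutta [PP26] give exponential size bounds for general linear and semidefinite formulations of weighted Vertex Cover, at factors below $7/6$. The present paper concerns only the linear hierarchy LS.

## 2 The Lovász–Schrijver Hierarchy

Vectors have a homogenizing coordinate $x_0$, with unit vector $\mathbf e_0$. We identify a linear form $f$ with its column of coefficients.

Let $K$ be a convex cone and let $\mathcal F$ be a set of linear forms that includes $x_0$. We put $x$ in $N_{\mathcal F}(K)$ if there is a symmetric *protection matrix* $Y$ with $Y\mathbf e_0=x$ such that

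$$f^{T}Yf=f(x)\quad\text{and}\quad Yf\in K\qquad\text{for all } f\in\mathcal F .$$

The set $N_{\mathcal F}(K)$ is a convex cone contained in $K$. The usual LS operator $N$ is the case in which $\mathcal F$ consists of the forms $x_0$, $x_i$ and $x_0-x_i$. The conditions then say that $Y_{ii}=Y_{0i}=x_i$, and that the rows $Y_i$ and the differences $Y_0-Y_i$ lie in $K$. Multiplication by more general constraints also goes back to [LS91]. A superscript $k$ denotes $k$ applications of the operator.

For a graph $G=(V,E)$, the standard relaxations are the following cones. In both, every coordinate lies between $0$ and $y_0$.

$$
\begin{aligned}
VC(G):&\qquad y_u+y_v\ge y_0 &&(uv\in E),\\
MC(G):&\qquad y_{uv}\le y_u+y_v,\quad y_{uv}\le 2y_0-y_u-y_v &&(uv\in E).
\end{aligned}
$$

After $k$ rounds we set $y_0=1$ and either minimize $\sum_v y_v$ over $N^k(VC(G))$ or maximize $\sum_{uv\in E}y_{uv}$ over $N^k(MC(G))$. The *integrality gap* is the true optimum divided by the relaxed optimum, in the worst case over $n$-vertex graphs.

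Our induction takes place in a third hierarchy. By a *clique* we mean the empty set, a single vertex, or the two ends of an edge. Write $x(Q)=\sum_{v\in Q}x_v$, and let

$$\mathcal F_G=\{\,x(Q),\ x_0-x(Q)\ :\ Q\text{ a clique}\,\}.$$

We say that these two forms are *built on* $Q$. Define

$$K_0=\{x: f(x)\ge 0\text{ for all }f\in\mathcal F_G\},\qquad K_k=N_{\mathcal F_G}^k(K_0),\qquad P_k=\{z\in\mathbb R^V:(1,z)\in K_k\}.$$

Thus $P_0$ is the polytope of fractional independent sets, and every $P_k$ is convex. For $z\in\mathbb R^V$ we abbreviate $f(1,z)$ to $f(z)$.

## 3 Our Results

Let $e(X)$ be the number of edges with both ends in $X$. Call an $n$-vertex graph a *$(\Delta,q,\gamma)$-graph* if it has maximum degree at most $\Delta$, has girth at least $q$, and satisfies

$$e(X)\le\Big(1+\frac1{5q}\Big)|X|\qquad\text{whenever }|X|\le\gamma n. \tag{1}$$

**Lemma 1.** *For every $0<\varepsilon\le 1/10$ there is an integer $\Delta\ge1$ such that, for every integer $q\ge3$, some $\gamma>0$ has the following property. For all large $n$ there is an $n$-vertex $(\Delta,q,\gamma)$-graph with $E\neq\emptyset$ in which every independent set has at most $\varepsilon n$ vertices and every cut has at most $(1/2+\varepsilon)|E|$ edges.*

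**Lemma 2.** *For every $0<\varepsilon\le1/10$ and integer $\Delta\ge1$ there are an integer $q\ge3$ and a constant $c>0$ such that, in every $n$-vertex $(\Delta,q,\gamma)$-graph, the constant vector $(1-\varepsilon)^3/2$ lies in $P_k$ for all $k\le c\gamma n$.*

**Lemma 3.** *Let $z\in P_k$. The vector with $y_0=1$ and $y_v=1-z_v$ lies in $N^k(VC(G))$. Its extension by $y_{uv}=z_u+z_v$ lies in $N^k(MC(G))$.*

These lemmas give the two theorems of [STT07].

**Theorem 4.** *For every $0<\zeta<1/2$ there is $c_\zeta>0$ such that, for all large $n$, Vertex Cover has integrality gap at least $2-\zeta$ after $\lfloor c_\zeta n\rfloor$ rounds of LS.*

**Theorem 5.** *For every $0<\zeta<1/2$ there is $c_\zeta>0$ such that, for all large $n$, Max Cut has integrality gap at most $1/2+\zeta$ after $\lfloor c_\zeta n\rfloor$ rounds of LS.*

**Proof of Theorems 4 and 5.** Let $\varepsilon=\zeta/8$. Take $\Delta$ from Lemma 1, then $q$ and $c$ from Lemma 2, and then $\gamma$ and the graph from Lemma 1. Set $c_\zeta=c\gamma$.

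By Lemmas 2 and 3, after $\lfloor c_\zeta n\rfloor$ rounds there is a fractional cover of cost at most $(1+3\varepsilon)n/2$ and a fractional cut of value at least $(1-3\varepsilon)|E|$. Every integral cover has at least $(1-\varepsilon)n$ vertices, and every integral cut has at most $(1/2+\varepsilon)|E|$ edges. Finally,

$$\frac{2(1-\varepsilon)}{1+3\varepsilon}\ge2-8\varepsilon,\qquad \frac{1/2+\varepsilon}{1-3\varepsilon}\le\frac12+4\varepsilon. \qquad\square$$

We prove Lemma 2 in Sections 5–7 and Lemma 3 in Section 8. Lemma 1 is a routine random graph calculation, given in the appendix.

## 4 Overview of the Proof

Put $\lambda=1-\varepsilon$ and let $L$ be a large constant. For $S\subseteq V$ define

$$
z^S_v=\begin{cases}
0 & \text{if } v\in S,\\
\lambda^2/2 & \text{if } 1\le \operatorname{dist}(v,S)\le L,\\
\lambda^3/2 & \text{if } \operatorname{dist}(v,S)>L.
\end{cases}\tag{2}
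$$

The distance to the empty set is infinite, so $z^\emptyset$ is the vector of Lemma 2. The induction hypothesis concerns only the vectors $z^S$.

Section 5 gives a protection matrix for $z^S$ whose normalized rows $w$ are feasible and differ from $z^S$ only in a ball. We add this ball to $S$ and enlarge the result to a set $T$. By induction, $z^T$ survives the remaining rounds, and we must deduce that $w$ does too.

Section 6 rounds $w$ to a random independent set on $T\setminus S$ and its surroundings. We use this independent set out to a random distance $\tau\le L$ from $T\setminus S$, put zeros at distance $\tau$, and keep $z^T$ farther out. The layer of zeros separates the integral part from the rest, so the resulting vector survives as long as $z^T$ does.

For a geometric $\tau$, the expectation of this vector is at least $w$ at all distances other than $L$. Truncating $\tau$ causes a small loss at distance exactly $L$. We choose $T$ so that the vertices at this distance are far from $S$. The difference between the two nonzero values in (2) then pays for the loss.

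**Parameters.** Given $\varepsilon$ and $\Delta$, fix an integer $L\ge3$ with $\lambda^{L-2}\le\varepsilon^2$, and set

$$b=2(\Delta+1)^{L+1},\qquad q=b+\lceil1/\varepsilon\rceil .$$

Throughout Sections 5–7, $G$ is an $n$-vertex $(\Delta,q,\gamma)$-graph. At most $b$ vertices lie within distance $L+1$ of any clique. Since $q>b>2L+3$, the ball of radius $L+1$ about any vertex induces a tree.

## 5 Distributions of Independent Sets in Trees

Given a tree with vertex values $z_v\in[0,1/2]$, keep each vertex $v$ independently with probability $2z_v$. In each component of the kept forest, choose one side of the bipartition by an independent fair coin. (For a single vertex, one side is empty.) The chosen vertices form an independent set $I$ with $\Pr[v\in I]=z_v$.

If the whole path between distinct vertices $u$ and $v$ is kept, they use the same coin. If both are kept but the path is broken, they use independent coins. Hence

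$$\Pr[u,v\in I]=z_uz_v\Big(1+(-1)^{\operatorname{dist}(u,v)}\prod_t 2z_t\Big), \tag{3}$$

where $t$ ranges over the interior vertices of the path.

**Lemma 6.** *Let $z\in[0,\lambda/2]^V$. There is a symmetric matrix $Y$ with $Y\mathbf e_0=(1,z)$ such that, for every $f\in\mathcal F_G$ built on a clique $Q$:*

1. *$f^TYf=f(z)$ and $Yf\in K_0$;*
2. *$(Yf)_v=f(z)z_v$ whenever $z_v=0$ or $\operatorname{dist}(v,Q)>L$.*

**Proof.** Set $Y_{00}=1$ and $Y_{0v}=Y_{v0}=Y_{vv}=z_v$. If $1\le\operatorname{dist}(u,v)\le L$, let $Y_{uv}$ be the right side of (3), computed along the unique shortest path. If $\operatorname{dist}(u,v)>L$, let $Y_{uv}=z_uz_v$. Symmetry and part 2 are immediate.

To prove $Yf\in K_0$, take $g\in\mathcal F_G$ built on a clique $R$. We show that $g^TYf\ge0$.

*Case 1: some $u\in Q$ and $v\in R$ are at distance at most $L-2$.* Then all pairs in $Q\times R$ are at distance at most $L$. Their shortest paths lie in the ball of radius $L+1$ about $u$, which is a tree. Sample $I$ on this tree, and let $\mathbf 1_I$ be its indicator vector. By (3),

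$$g^TYf=\mathbb E[\,g(\mathbf 1_I)f(\mathbf 1_I)\,]\ge0,$$

because both factors take values in $\{0,1\}$. Taking $g=f$ also gives $f^TYf=f(z)$ when $Q\ne\emptyset$. For $Q=\emptyset$ that identity is trivial.

*Case 2: all pairs in $Q\times R$ are at distance at least $L-1$.* For each such pair,

$$|Y_{uv}-z_uz_v|\le\lambda^{L-2}z_uz_v\le\varepsilon^2z_uz_v .$$

Since $z(Q)\le1-\varepsilon$, both forms built on $Q$ have value at least $\varepsilon z(Q)$ at $z$. The same holds for $R$. Therefore

$$g^TYf\ge f(z)g(z)-\varepsilon^2z(Q)z(R)\ge0. \qquad\square$$

## 6 Distributions of Independent Sets in Sparse Graphs

A small subgraph of $G$ can be turned into a forest by deleting any one of $q$ disjoint vertex sets.

**Lemma 7.** *Every $W\subseteq V$ with $|W|\le\gamma n$ can be split into $q$ classes, possibly empty, so that every cycle of $G[W]$ meets every class.*

**Proof.** We use induction on $m=|W|$, the case $m=0$ being trivial. Degrees refer to $G[W]$. A vertex of degree at most one lies on no cycle, so we may remove it, apply induction, and put it in any class. Assume then that all degrees are at least two.

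We claim that there is a path of $q$ vertices, all of degree two. Let $\eta=1/(5q)$. By (1), $\sum_{v\in W}(\deg v-2)\le2\eta m$. Hence the vertices of degree at least three number at most $2\eta m$ and have total degree at most $6\eta m$. The other vertices induce disjoint paths and cycles. If there is a cycle among them, the claim follows from the girth. Otherwise each path sends two edges to vertices of degree at least three. There are then at most $3\eta m$ paths, and one has at least $(1-2\eta)/(3\eta)\ge q$ vertices.

Remove the $q$ vertices given by the claim, apply induction, and put one of them in each class. A cycle through any of them passes through all of them. $\square$

Since $q$ exceeds $b$ by at least $1/\varepsilon$, we can round without any loss on a prescribed set of $b$ vertices. This is why no saturation is needed.

**Lemma 8.** *Let $W,B\subseteq V$ with $|W|\le\gamma n$ and $|B|\le b$. Let $w\in P_0$ satisfy $w_v\le1/2$ at every $v\in B$ that has a neighbor outside $B$. There is a random independent set $J\subseteq W$ with*

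$$\Pr[v\in J]=w_v\quad(v\in W\cap B),\qquad \Pr[v\in J]\ge\lambda/2\quad(v\in W\setminus B).$$

**Proof.** Let $a$ equal $w$ on $B$ and $1/2$ elsewhere. By the hypothesis, $a\in P_0$.

At least $q-b\ge1/\varepsilon$ of the classes of Lemma 7 avoid $B$. Delete one of these, chosen uniformly, and properly color the remaining forest red and blue. Independently choose $\theta$ uniformly in $[0,1]$. Let $J$ consist of the red vertices $u$ with $\theta<a_u$ and the blue vertices $v$ with $\theta>1-a_v$.

An edge $uv$ inside $J$ would give $a_u+a_v>1$, so $J$ is independent. Given that $v$ is not deleted, it joins $J$ with probability $a_v$. Vertices of $B$ are never deleted, and any other vertex is deleted with probability at most $\varepsilon$. $\square$

## 7 The Main Lemma

We first record the standard fact that lift-and-project respects linear substitutions.

**Claim 9.** *Let $A$ be a linear map with $(Ax)_0=x_0$ and $A(K)\subseteq K'$. Suppose that $f\circ A\in\mathcal F$ for every $f\in\mathcal F'$. Then $A$ maps $N_{\mathcal F}^k(K)$ into $N_{\mathcal F'}^k(K')$ for all $k$.*

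**Proof.** Let $Y$ be a protection matrix for $x$, and put $Y'=AYA^T$. Then $Y'$ is symmetric and $Y'\mathbf e_0=Ax$. For $f\in\mathcal F'$, the form $g=A^Tf$ lies in $\mathcal F$. Thus $f^TY'f=g^TYg=f(Ax)$ and $Y'f=A(Yg)\in K'$. This proves the case $k=1$, and iteration gives the rest. $\square$

**Claim 10.** *Let $z\in P_k$.*

1. *Let $I$ be an independent set, and let $D\subseteq V$ contain $I$ and all its neighbors. The vector equal to $\mathbf 1_I$ on $D$ and to $z$ elsewhere lies in $P_k$.*
2. *If $0\le w\le z$ coordinatewise, then $w\in P_k$.*

**Proof.** Let $A$ replace $x_v$ by $x_0$ for $v\in I$ and by $0$ for $v\in D\setminus I$. For a clique $Q$, the form $(Ax)(Q)$ equals $x_0$ if $Q$ meets $I$, and equals $x(Q\setminus D)$ otherwise. So composition with $A$ maps $\mathcal F_G$ into itself. In particular $A(K_0)\subseteq K_0$, and Claim 9 gives part 1.

Taking $I=\emptyset$ lets us set any one coordinate to zero. By convexity we can lower it to any nonnegative value, and part 2 follows. $\square$

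To control the growth of $S$, we express the edge-surplus count of [STT07] as a potential. Let

$$\phi(X)=(4L+2)|X|-4L\,e(X),\qquad M=\gamma n/b,\qquad C=(4L+2)b .$$

Since $5q\ge4L$, inequality (1) gives

$$|X|\le\phi(X)\qquad\text{whenever }|X|\le\gamma n. \tag{4}$$

Call $S$ *$k$-admissible* if $|S|\le M$ and $\phi(S)\le M-kC$.

**Claim 11.** *Let $S$ be $k$-admissible with $k\ge1$, and let $|B|\le b$. There is a $(k-1)$-admissible set $T\supseteq S\cup B$ with the following property: every vertex at distance exactly $L$ from $T\setminus S$ in $G-S$ is at distance more than $L$ from $S$ in $G$.*

**Proof.** From $0\le\phi(S)\le M-C$ we get $b\le M$, so $M+b\le2M\le\gamma n$. By (4), any set of size at most $M+b$ and potential at most $M-(k-1)C$ is therefore $(k-1)$-admissible. This applies to $S\cup B$, since adding a vertex raises $\phi$ by at most $4L+2$. Let $T$ be a maximal $(k-1)$-admissible set containing $S\cup B$.

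Suppose that a vertex $v$ violates the property. Take a shortest path from $v$ to $T\setminus S$ in $G-S$, and a shortest path from $v$ to $S$ in $G$. Both have length at most $L$, and both meet $T$ only at their last vertex. For the second path, this holds because its earlier vertices are within distance $L-1$ of $v$ in $G-S$.

Their union contains a path from $T\setminus S$ to $S$ with $t$ interior vertices, all outside $T$, where $1\le t\le2L\le b$. Adding these vertices to $T$ adds at least $t+1$ edges. It therefore changes $\phi$ by at most

$$(4L+2)t-4L(t+1)=2t-4L\le0 .$$

The enlarged set is $(k-1)$-admissible, contradicting maximality. $\square$

The empty set is $k$-admissible for all $k\le M/C$. So the next lemma proves Lemma 2, with $c=1/(bC)$.

**Lemma 12.** *If $S$ is $k$-admissible, then $z^S\in P_k$.*

**Proof.** We use induction on $k$. The case $k=0$ holds because all entries of $z^S$ lie in $[0,1/2]$.

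Let $k\ge1$, and let $Y$ be the matrix of Lemma 6 for $z^S$. Fix $f\in\mathcal F_G$ built on a clique $Q$. We must show that $Yf\in K_{k-1}$.

The vector $Yf$ lies in $K_0$, and its zeroth coordinate is $f(z^S)$. If this coordinate is zero, then $Yf=0$ and we are done. Otherwise write $Yf=f(z^S)\cdot(1,w)$. By Lemma 6, $w$ lies in $P_0$, vanishes on $S$, and agrees with $z^S$ at distance more than $L$ from $Q$. It remains to prove that $w\in P_{k-1}$.

Let $B$ be the set of vertices within distance $L+1$ of $Q$, and take $T$ from Claim 11. By induction, $z^T\in P_{k-1}$. For $v\notin S$, let $h(v)$ be the distance from $v$ to $T\setminus S$ in $G-S$, which may be infinite.

The set $W=\{v\notin S:h(v)\le L\}$ has at most $b|T|\le\gamma n$ vertices. A vertex $v\in B$ with a neighbor outside $B$ is at distance $L+1$ from $Q$, so $w_v=z^S_v\le1/2$. Lemma 8 therefore gives a random independent set $J\subseteq W$.

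Independently of $J$, choose $\tau\in\{1,\dots,L\}$ with $\Pr[\tau>j]=\lambda^j$ for $0\le j<L$. Define a random vector $\xi$ that vanishes on $S$ and is given elsewhere by

$$
\xi_v=\begin{cases}
\mathbf 1_J(v)&\text{if }h(v)<\tau,\\
0&\text{if }h(v)=\tau,\\
z^T_v&\text{if }h(v)>\tau.
\end{cases}
$$

Apply Claim 10(1) to $z^T$, with $I=\{v\in J:h(v)<\tau\}$ and $D=S\cup\{v\notin S:h(v)\le\tau\}$. It shows that every outcome $\xi$ lies in $P_{k-1}$. By convexity, so does $\mathbb E\xi$.

By Claim 10(2), it now suffices to check that $\mathbb E\xi_v\ge w_v$ for all $v$. Both sides vanish on $S$. If $h(v)\ge1$, then $v\notin T$, so $v\notin B$ and $w_v=z^S_v$. There are four cases.

- **$h(v)=0$.** Here $\mathbb E\xi_v=\Pr[v\in J]$. This equals $w_v$ if $v\in B$, and is at least $\lambda/2\ge z^S_v=w_v$ otherwise.

- **$h(v)=j$ with $1\le j<L$.** Here $z^T_v=\lambda^2/2$, so
$$\mathbb E\xi_v\ \ge\ \lambda^j\cdot\frac\lambda2+(1-\lambda^{j-1})\cdot\frac{\lambda^2}2\ =\ \frac{\lambda^2}2\ \ge\ w_v .$$

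- **$h(v)=L$.** Again $z^T_v=\lambda^2/2$, while Claim 11 gives $w_v=\lambda^3/2$. Since $\lambda^{L-1}\le\varepsilon$,
$$\mathbb E\xi_v=(1-\lambda^{L-1})\cdot\frac{\lambda^2}2\ \ge\ \frac{\lambda^3}2=w_v .$$

- **$h(v)>L$.** Here $\xi_v=z^T_v\ge z^S_v=w_v$, because $v\notin T$ and $T\supseteq S$. $\square$

## 8 Lower Bounds for Vertex Cover and Max Cut

**Proof of Lemma 3.** Consider the linear map

$$y_0=x_0,\qquad y_v=x_0-x_v\quad(v\in V),\qquad y_{uv}=x_u+x_v\quad(uv\in E).$$

For every coordinate $i$, both $y_i$ and $y_0-y_i$ are forms of $\mathcal F_G$ when written in terms of $x$. If $x\in K_0$, then all coordinates of $y$ lie in $[0,y_0]$, and each edge satisfies

$$2y_0-y_u-y_v=y_{uv}\le y_0\le y_u+y_v .$$

The map thus sends $K_0$ into $MC(G)$. With the edge coordinates dropped, it sends $K_0$ into $VC(G)$. Apply Claim 9 to these two maps. $\square$

## A Proof of Lemma 1

We use the deletion method, as in [ABLT06, STT07]. Set

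$$\alpha=\varepsilon^2/4,\qquad d=8/\alpha^2,\qquad \Delta=\lceil4(d+1)/\alpha\rceil .$$

These depend only on $\varepsilon$. Given $q$, let $\eta=1/(5q)$ and choose $\gamma>0$ with $9d(3d\gamma)^\eta\le1/8$. In particular $3d\gamma<1$. Sample a graph from $G(n,d/n)$, with $n$ large.

*Edge counts.* For a fixed $X$, the variable $e(X)$ is binomial. Its mean is at most $dn/2$ and lies within $d/2$ of $d|X|^2/(2n)$. By the Chernoff–Bernstein bound, it deviates from its mean by more than $\alpha dn/2$ with probability at most $2\exp(-\alpha^2dn/8)=2\exp(-n)$. A union bound over the $2^n$ sets shows that, with probability $1-o(1)$,

$$\Big|e(X)-\frac{d|X|^2}{2n}\Big|\le\alpha dn\qquad\text{for all }X\subseteq V. \tag{5}$$

*Local sparsity.* Let $1\le s\le\gamma n$ and $m=\lceil(1+\eta)s\rceil$. The probability that some $s$ vertices span at least $m$ edges is at most

$$\binom ns\binom{\binom s2}{m}\Big(\frac dn\Big)^m\le\Big(\frac{3n}s\Big)^s\Big(\frac{3ds}n\Big)^{(1+\eta)s}=\Big(9d\Big(\frac{3ds}n\Big)^\eta\Big)^s\le8^{-s}.$$

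Hence (1) fails with probability at most $1/7$.

*Degree and girth.* Call an edge *bad* if it has an end of degree greater than $\Delta$ or lies on a cycle of length less than $q$. Since $\mathbb E[(\deg v)^2]\le d^2+d$, the expected number of bad edges is at most

$$\frac{n(d^2+d)}\Delta+\sum_{j=3}^{q-1}d^j\le\frac{\alpha dn}2$$

for large $n$. By Markov's inequality, there are at most $\alpha dn$ bad edges with probability at least $1/2$.

For large $n$, the three events hold together with positive probability. Take such a graph and delete its bad edges. The result is a $(\Delta,q,\gamma)$-graph that satisfies (5) with error $2\alpha dn$.

An independent set $X$ in this graph has $|X|^2\le4\alpha n^2=\varepsilon^2n^2$. The graph has at least $dn/2-2\alpha dn>0$ edges. The cut defined by any set $X$ has size

$$e(V)-e(X)-e(V\setminus X)\le\frac{d|X|(n-|X|)}n+6\alpha dn\le\frac{dn}4+6\alpha dn .$$

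The fraction of edges cut is therefore at most $(1/2+3\varepsilon^2)/(1-\varepsilon^2)$, which is at most $1/2+\varepsilon$ for $\varepsilon\le1/10$. $\square$
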